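# A Short Proof of the Privacy of Federated Averaging over Random k-out Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Users who trust no central party can average their data privately by masking it with Gaussian noise that cancels along the edges of a graph. The main privacy theorem of Sabater, Bellet and Ramon shows that their protocol GOPA nearly reaches the accuracy of a trusted curator when each user contacts only logarithmically many random peers. Its proof embeds a balanced spanning tree in a random graph. We give a short, self-contained proof that needs no trees, matchings or matrix concentration inequalities. The idea is to let each user, in turn, partially average the coordinates of the peers it selected. One quadratic identity and Markov's inequality then yield a spectral gap. The proof applies to the exact $k$-out model and recovers the theorem with all its constants. It also removes two hypotheses and slightly lowers the required noise.

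## 1 Introduction

Averaging is the basic operation of federated learning, and the values being averaged are often sensitive. A trusted curator can release a differentially private average of $n$ values with mean squared error of order $1/n^2$. If each user protects its own value separately, the error is of order $1/n$.

The GOPA protocol of Sabater, Bellet and Ramon [1] closes this gap without a curator. Neighbors in a graph exchange noise terms that cancel in the sum, and each user adds a little independent noise. The central result, Theorem 4 of [1], says that $k=O(\log n)$ random contacts per user and pairwise variance $O(1/k)$ suffice, for fixed privacy parameters and a fixed fraction of honest users.

This note gives a simpler proof of that theorem, with three features.

- **It is elementary.** The graph analysis bounds the degree of one user and shows that the other honest users have spectral gap at least $2$. Each bound comes from one expectation and Markov's inequality. No result of [1] or of random graph theory is assumed.
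- **It uses the actual graph.** The original argument replaces the honest part of the $k$-out graph by an Erdős–Rényi graph. We need no such replacement.
- **It proves slightly more.** Only one of the three original lower bounds on $k$ is needed, and the pairwise variance is smaller. For $\delta\le1/6$, the guarantee improves from $(\varepsilon,3\delta)$ to $(\varepsilon,\delta)$.

Section 2 fixes the setting, Section 3 reviews earlier work, and Section 4 recalls the protocol. Section 5 states and proves the privacy guarantee, with one standard Gaussian computation left to Appendix A. The cryptographic verification procedure of [1] is a separate contribution and plays no role here.

## 2 Notations and Setting

Each user $u\in U=\{1,\dots,n\}$ holds a value $X_u\in[0,1]$. Logarithms are natural and norms are Euclidean. We write $\mathbf 1_S$ for the indicator vector of a set $S$, and $e_v=\mathbf 1_{\{v\}}$.

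*Communication graph.* Let $k\le n$. Every honest user independently selects a uniformly random set of $k$ other users, or all other users if $k=n$. Two users are adjacent in the *random $k$-out graph* $G$ if at least one of them selected the other.

*Threat model.* Malicious users may collude and behave arbitrarily, and honest users may drop out. As in [1], the set $U^H$ of honest users who stay online is fixed independently of the inputs, the selections and the noise. Write $n_H=|U^H|=\rho n$, and let $G^H=(U^H,E^H)$ be the subgraph of $G$ induced by $U^H$.

*Privacy definition.* A protocol is $(\varepsilon,\delta)$-differentially private (DP) if
$$
\Pr(\text{view}\in\mathcal O\mid X^A)\le e^\varepsilon\Pr(\text{view}\in\mathcal O\mid X^B)+\delta
$$
for every measurable set $\mathcal O$ of views of the adversary and all inputs $X^A,X^B$ that differ at one honest user. The probability includes the choice of the graph.

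To state the guarantees, put $z(\theta)=\varepsilon/\sqrt\theta-\sqrt\theta/2$. The threshold $\Theta_{\max}(\varepsilon,\delta)$ of [1] is the largest $\theta>0$ such that
$$
z(\theta)\ge1\qquad\text{and}\qquad z(\theta)^2\ge2\log\frac{2}{\delta\sqrt{2\pi}}.\tag{1}
$$
Since $z$ is decreasing, (1) holds throughout $(0,\Theta_{\max}]$.

## 3 Related Work

Table 1 compares the closest privacy analyses of pairwise Gaussian noise.

| Analysis | Graph | Treatment of the graph |
|---|---|---|
| Sabater et al. [1] | $k$-out, analyzed as Erdős–Rényi | Tree embedding, Hall's theorem, Chernoff bounds |
| Gupta et al. [2], Allouah et al. [3] | Fixed | Spectral gap left as a parameter |
| **This note** | Exact $k$-out | Two expectations and Markov's inequality |

*Table 1: Privacy analyses of pairwise canceling Gaussian noise.*

Sabater, Bellet and Ramon reduce privacy to finding a flow of small norm, and we keep their reduction. They build the flow through six lemmas, which adapt the tree embedding of Krivelevich [4] and a matching estimate of Bollobás [5]. Their passage to the Erdős–Rényi model rests on an informal comparison of degree distributions. We know of no other proof of their theorem.

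The link between pairwise noise and the Laplacian spectral gap appears in [2] and [3]. Their privacy bounds take the gap as an input, so the random graph estimate remains to be supplied. Connectivity of $k$-out graphs after node deletions is studied in [6], but connectivity alone does not give variance $O(1/k)$. A general tool for spectral gaps is the matrix Chernoff inequality [7]. Its proof rests on Lieb's concavity theorem, and an edge-by-edge application here would also have to handle sampling without replacement.

Our gap estimate combines two known ideas. The first is that random averaging contracts in mean square, as in randomized gossip [8], repeated block averages [9] and the randomized Kaczmarz method [10]. The second is that a contracting product of projections certifies a spectral gap. This is the converse of the detectability lemma [11, 12], and [13] has a one-step argument close to ours. The damped step we use is familiar from the analysis of the Widrow–Hoff rule [14]. We prove the versions we need.

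What is new here is how these ideas apply to GOPA. The selections of each user supply a projection with a completely symmetric distribution. Moreover, once the protected user is treated separately, a *constant* gap is enough.

## 4 The Protocol

GOPA [1] has parameters $\sigma_\Delta,\sigma_\eta>0$ and two steps. All noise draws are independent.

1. The endpoints of each edge $\{u,w\}$ draw $\Delta_{u,w}=-\Delta_{w,u}\sim\mathcal N(0,\sigma_\Delta^2)$.
2. Each user $u$ draws $\eta_u\sim\mathcal N(0,\sigma_\eta^2)$ and publishes $\hat X_u=X_u+\sum_{w\sim u}\Delta_{u,w}+\eta_u$.

The pairwise terms cancel, so the average of the $n$ published values is unbiased and has variance $\sigma_\eta^2/n$.

*View of the adversary.* The adversary knows all selections, all published values, the data and noise of malicious users, and every pairwise term with an endpoint outside $U^H$. Orient $G^H$ arbitrarily and let $K$ be its vertex–edge incidence matrix. After subtracting the pairwise terms it knows, the adversary is left with
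$$
\hat X^H=X^H+K\Delta+\eta.\tag{2}
$$
Here $X^H$ and $\eta$ are indexed by $U^H$, and $\Delta$ by $E^H$.

The rest of the view depends on $(X^H,\Delta,\eta)$ only through $\hat X^H$. Post-processing preserves DP, so we take the view to be the selections together with $\hat X^H$, as in [1]. The input of a user who drops out does not affect this view.

## 5 Privacy Guarantees

Section 5.1 reduces privacy to two graph parameters. Section 5.2 states the guarantee for random graphs, and Section 5.3 proves it.

### 5.1 Effect of the Graph on Privacy

Fix the user $v\in U^H$ at which $X^A$ and $X^B$ differ. A *spreading flow* is a vector $t\in\mathbb R^{E^H}$ with
$$
Kt=e_v-\mathbf 1_{U^H}/n_H.
$$
It distributes a unit change at $v$ evenly over the honest users. The following is a form of Theorem 1 of [1], and Appendix A proves it in a few lines.

**Proposition 1.** *Let $\varepsilon,\delta\in(0,1)$, and fix $G^H$. If some spreading flow $t$ satisfies*
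$$
\frac1{n_H\sigma_\eta^2}+\frac{\|t\|^2}{\sigma_\Delta^2}\le\Theta_{\max}(\varepsilon,\delta),
$$
*then $\Pr(\hat X^H\in\mathcal O\mid X^A)\le e^\varepsilon\Pr(\hat X^H\in\mathcal O\mid X^B)+\delta/2$ for every measurable $\mathcal O$.*

To find such a flow, we separate $v$ from the other honest users. Let $W=U^H\setminus\{v\}$ and $m=|W|=n_H-1$. Let $D$ be the set of neighbors of $v$ in $W$, and $d=|D|$.

Let $K_W$ be the incidence matrix of the graph induced by $W$, and $L=K_WK_W^\top$ its Laplacian. Thus $x^\top Lx$ is the sum of $(x_u-x_w)^2$ over the edges inside $W$. Finally, put
$$
V=\Big\{x\in\mathbb R^W:\sum_w x_w=0\Big\},\qquad \lambda=\min_{x\in V,\ \|x\|=1}x^\top Lx .
$$

**Lemma 1.** *If $d\ge1$ and $\lambda>0$, there is a spreading flow with $\|t\|^2\le(1+1/\lambda)/d$.*

*Proof.* Put the value $\pm1/d$ on each edge at $v$, with the sign given by its orientation. This defines $f$ with $Kf=e_v-\mathbf 1_D/d$ and $\|f\|^2=1/d$.

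The vector $y=\mathbf 1_D/d-\mathbf 1_W/m$ lies in $V$, and $\|y\|^2=1/d-1/m$. As $L$ is invertible on $V$, we can define $g=K_W^\top L^{-1}y$ on the edges inside $W$. Then $K_Wg=y$ and $\|g\|^2=y^\top L^{-1}y\le1/(\lambda d)$.

Extend $f$ and $g$ by zero and set $t=\frac m{n_H}(f+g)$. Then
$$
Kt=\frac m{n_H}\Big(e_v-\frac{\mathbf 1_W}m\Big)=e_v-\frac{\mathbf 1_{U^H}}{n_H}.
$$
The bound on $\|t\|^2$ follows because $f$ and $g$ have disjoint supports. ∎

### 5.2 Random k-out Graphs

**Theorem 1 (Privacy over random $k$-out graphs).** *Let $\varepsilon,\delta\in(0,1)$ and $k\le n$. Suppose that $n_H\ge81$, that $\rho k\ge4\log\frac{2n_H}{3\delta}$, and that*
$$
\theta_*:=\frac1{n_H\sigma_\eta^2}+\frac3{\rho k\,\sigma_\Delta^2}\le\Theta_{\max}(\varepsilon,\delta).
$$
*Then GOPA over a random $k$-out graph is $(\varepsilon,3\delta)$-DP. If $\delta\le1/6$, it is $(\varepsilon,\delta)$-DP.*

The first term of $\theta_*$ is what a trusted curator averaging the honest values would incur. The second is the price of decentralization. It is at most $1/\kappa$ times the first as soon as $\sigma_\Delta^2\ge3\kappa n_H\sigma_\eta^2/(\rho k)$.

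The original result is a special case.

**Corollary 1 (Theorem 4 of [1]).** *Let $\varepsilon,\delta\in(0,1)$ and $k\le n$. Suppose that $\rho n\ge81$ and*
$$
\rho k\ge\max\Big\{4\log\frac{2\rho n}{3\delta},\ \ 6\log\frac{\rho n}3,\ \ \frac32+\frac94\log\frac{2e}\delta\Big\}.
$$
*If*
$$
\theta_R:=\frac1{n_H\sigma_\eta^2}+\frac1{\sigma_\Delta^2}\Big(\frac1{\lfloor(k-1)\rho/3\rfloor-1}+\frac{12+6\log n_H}{n_H}\Big)\le\Theta_{\max}(\varepsilon,\delta),
$$
*then GOPA over a random $k$-out graph is $(\varepsilon,3\delta)$-DP.*

*Proof.* We have $\rho k\ge6\log27>19$, so $0<\lfloor(k-1)\rho/3\rfloor-1\le\rho k/3$. Hence $\theta_*\le\theta_R$, and Theorem 1 applies. ∎

### 5.3 Proof of Theorem 1

Put $\mu=\rho k$ and $p=k/n$, so that $pm=\mu-p\ge\mu-1$. We show that with high probability $d>\mu/2$ and $\lambda\ge2$.

It is convenient to generate the selections from independent, uniformly random $k$-subsets $A_u$ of the *whole* set $U$. If $u\notin A_u$, user $u$ selects $A_u$. If $u\in A_u$ and $k<n$, it selects $A_u\setminus\{u\}$ and one uniformly random user outside $A_u$. By symmetry, the result is a uniform $k$-subset of $U\setminus\{u\}$, as required. In all cases, including $k=n$,
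$$
\text{each }u\in U^H\text{ is adjacent to every member of }A_u\setminus\{u\}.\tag{3}
$$
This is the only property of $G$ that we use.

**Lemma 2 (Degree).** $\Pr(d\le\mu/2)\le2e^{-\mu/4}$.

*Proof.* Let $R$ be a uniformly random subset of $W$, independent of the graph. Then $\mathbb E\,2^{-d}=\Pr(R\cap D=\emptyset)$.

By (3), this event requires that $A_v\cap R=\emptyset$, and also that $v\notin A_w$ for all $w\in R$. Given $R$, these two conditions are independent, and each has probability at most $(1-p)^{|R|}$. (For the first, learning that some users lie outside $A_v$ only makes the next one more likely to lie inside.) Therefore
$$
\mathbb E\,2^{-d}\le\mathbb E\,(1-p)^{2|R|}=\Big(\frac{1+(1-p)^2}2\Big)^m\le2^{-pm}\le2^{1-\mu}.
$$
The second inequality holds because $2^{-p}-\frac12\big(1+(1-p)^2\big)$ is concave on $[0,1]$ and vanishes at both endpoints. Markov's inequality now gives $\Pr(d\le\mu/2)\le2^{1-\mu/2}\le2e^{-\mu/4}$. ∎

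The next lemma replaces the tree embedding. Starting from a vector in $V$, we let each user in turn move the coordinates it selected one third of the way to their mean. With high probability, one such pass shrinks every vector by a factor of ten. But a vector that varies little along the edges would barely move, so no such vector exists.

**Lemma 3 (Spectral gap).** *If $\mu\ge20$, then $\Pr(\lambda<2)\le100\,n_He^{-\mu/2}$.*

*Proof.* Label the users of $W$ as $1,\dots,m$, and put $S_u=A_u\cap W$. Let $P_u$ be the orthogonal projection of $\mathbb R^W$ onto the zero-sum vectors supported in $S_u$. It subtracts the mean over $S_u$ from the coordinates in $S_u$ and sets the others to zero.

The mean minimizes the sum of squared deviations, so $\|P_ux\|^2\le\sum_{w\in S_u}(x_w-x_u)^2$. By (3), every nonzero term comes from an edge inside $W$. As $u$ varies, each edge occurs at most twice. Hence
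$$
\sum_{u=1}^m\|P_ux\|^2\le2\,x^\top Lx.\tag{4}
$$

Let $T_u=I-\frac13P_u$ and $M=T_m\cdots T_1$. These maps preserve $V$. For all $x,y$, expanding the square gives
$$
\|x-T_uy\|^2-\|x-y\|^2=\tfrac23\langle P_ux,P_uy\rangle-\tfrac59\|P_uy\|^2\le\tfrac15\|P_ux\|^2,\tag{5}
$$
where the inequality is $\frac15\|P_ux-\frac53P_uy\|^2\ge0$. We use (5) twice.

*The displacement is bounded by the Laplacian.* Take $y=T_{u-1}\cdots T_1x$ in (5), with $y=x$ for $u=1$, and sum over $u$. The left side telescopes, so (4) gives
$$
\|x-Mx\|^2\le\tfrac25\,x^\top Lx.\tag{6}
$$

*The pass contracts.* The law of $S_u$ is invariant under permutations of $W$. So $\mathbb EP_u$ has equal diagonal entries and equal off-diagonal entries, and it acts on $V$ as a scalar $c\in[0,1]$. It also annihilates $\mathbf 1_W$. Taking traces,
$$
cm\ge c(m-1)=\mathbb E\operatorname{rank}P_u\ge\mathbb E|S_u|-1=pm-1\ge\mu-2\ge\tfrac9{10}\mu .
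$$
The identity in (5) with $x=0$ now gives $\mathbb E\|T_uy\|^2=(1-\frac59c)\|y\|^2$ for each fixed $y\in V$. Since the $T_u$ are independent,
$$
\mathbb E\|My\|^2=\big(1-\tfrac59c\big)^m\|y\|^2\le e^{-\mu/2}\|y\|^2 .
$$
Fix an orthonormal basis $b_1,\dots,b_{m-1}$ of $V$, and let $F=\sum_i\|Mb_i\|^2$. Then $\mathbb EF\le n_He^{-\mu/2}$. By Markov's inequality, $F\le1/100$ except with probability at most $100\,n_He^{-\mu/2}$.

When $F\le1/100$, Cauchy–Schwarz gives $\|Mx\|\le\sqrt F\le1/10$ for every unit vector $x\in V$. Then (6) yields $x^\top Lx\ge\frac52\big(\frac9{10}\big)^2>2$. ∎

*Proof of Theorem 1.* The claim is trivial if $\delta\ge1/3$, so assume $\delta<1/3$. The hypotheses then give
$$
\mu\ge4\log162>20\qquad\text{and}\qquad e^{-\mu/4}\le\frac{3\delta}{2n_H}.
$$
Call the selections *good* if $d>\mu/2$ and $\lambda\ge2$. By Lemmas 2 and 3, they fail to be good with probability at most
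$$
\frac{3\delta}{n_H}+\frac{225\,\delta^2}{n_H}\le\beta:=\frac{3+225\,\delta}{81}\,\delta .
$$

For good selections, Lemma 1 provides a spreading flow with $\|t\|^2\le\frac3{2d}\le\frac3\mu$. Since $\theta_*\le\Theta_{\max}$, Proposition 1 applies conditionally on these selections. The law of the selections does not depend on the inputs, so averaging over them gives
$$
\Pr(\text{view}\in\mathcal O\mid X^A)\le e^\varepsilon\Pr(\text{view}\in\mathcal O\mid X^B)+\delta/2+\beta .
$$
Finally, $\beta<\delta$ for $\delta<1/3$, and $\beta\le\delta/2$ for $\delta\le1/6$. Both claims follow. ∎

## 6 Conclusion

The privacy of GOPA over sparse random graphs follows from two facts. The protected user has of order $\rho k$ honest neighbors, and the remaining honest users have a constant spectral gap. One pass of damped averaging certifies the gap, and this is enough to recover the theorem of Sabater, Bellet and Ramon in full. The step size $1/3$ was chosen to keep the arithmetic short, and we have not optimized the constants.

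## Appendix A. Proof of Proposition 1

This is the usual argument for the Gaussian mechanism [15], applied to the noise shift of [1]. We regard $X^A$ and $X^B$ as vectors indexed by $U^H$.

Write (2) as $\hat X^H=X^H+Q\gamma$, where $Q=[\,\sigma_\eta I\ \ \sigma_\Delta K\,]$ and $\gamma$ is a standard Gaussian vector. We may assume that $X^A-X^B=ae_v$ with $0<|a|\le1$. Put
$$
s=a\Big(\frac{\mathbf 1_{U^H}}{n_H\sigma_\eta},\ \frac t{\sigma_\Delta}\Big),\qquad \theta=\|s\|^2\le\Theta_{\max}.
$$
Since $t$ is a spreading flow, $Qs=ae_v$. Therefore $X^A+Q\gamma=X^B+Q(\gamma+s)$. The outputs under $X^A$ and $X^B$ are thus the same function of $\gamma+s$ and of $\gamma$ respectively, and it suffices to compare these two vectors.

The ratio of the density of $\gamma+s$ to that of $\gamma$ at a point $\xi$ is $\exp(\langle s,\xi\rangle-\theta/2)$. Let $\mathcal B$ be the set where this ratio exceeds $e^\varepsilon$. For every measurable set $\mathcal F$,
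$$
\Pr(\gamma+s\in\mathcal F)\le e^\varepsilon\Pr(\gamma\in\mathcal F)+\Pr(\gamma+s\in\mathcal B).
$$
Now $\langle s,\gamma\rangle\sim\mathcal N(0,\theta)$. With $z=z(\theta)$, the two conditions in (1) give
$$
\Pr(\gamma+s\in\mathcal B)=\Pr\big(\langle s,\gamma\rangle>\varepsilon-\theta/2\big)\le\frac1{\sqrt{2\pi}}\int_z^\infty r\,e^{-r^2/2}\,dr=\frac{e^{-z^2/2}}{\sqrt{2\pi}}\le\frac\delta2 .\qquad∎
$$
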